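# Beyond the $N^{2/3}$ Scale: Sampling in Discrete Spaces with $N^{o(1)}$ Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

On a product distribution with $N$ binary sites, an optimally tuned locally balanced proposal flips about $N^{2/3}$ sites per gradient evaluation, so one sweep costs $N^{1/3}$ evaluations. We show that the best exponent over all samplers is zero, even for dependent targets. For every target with smooth summable interactions and every $\varepsilon>0$, we construct a locally balanced update that flips $N^{1-\varepsilon}$ sites with $O(1)$ evaluations of the discrete gradient. It preserves the target up to any prescribed inverse polynomial error. When the target has no phase transition, in the sense of approximate tensorization of entropy, a sample with total variation error $\delta$ costs $O((N/\delta)^\varepsilon)$ evaluations from any initial state. The same bound holds when only the gradient of a smooth extension is available, as in deep energy based models. Our update has no Metropolis-Hastings test. We prove that Metropolis-Hastings samplers built from discrete gradients flip only $O(N^{4/5})$ sites per evaluation on some targets of the same class, and only $O(N^{2/3})$ on a 3-spin glass.

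## 1 Introduction

Gradient based Markov chain Monte Carlo is effective because one evaluation of the gradient carries information about all $N$ coordinates. The basic question is how many evaluations one sample requires. For well-conditioned log-concave targets in continuous spaces, the answer is now known to be $N^{o(1)}$ (OpenAI, 2026).

In discrete spaces, the counterpart of the Langevin algorithm is the locally balanced proposal (LBP) of Zanella (2020). Grathwohl et al. (2021) made it scalable, and Sun et al. (2021) extended it to flip many sites at once. Sun, Dai and Schuurmans (2022) showed that on product distributions the optimal number of flips per Metropolis-Hastings (M-H) step is of order $N^{2/3}$. They asked whether the theory extends to targets without a phase transition, and suggested looking for a sampler in the style of Hamiltonian Monte Carlo. Both questions lead to a more basic one: how many sites of a dependent target can any sampler update per gradient evaluation?

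In this work we show that the answer is $N^{1-o(1)}$ for targets with smooth summable interactions. Without a phase transition, a whole sample then costs $N^{o(1)}$ evaluations. The interactions may have any order, and the interaction graph may be dense and unknown.

Sites that flip together interact, and this biases a parallel update. The bias can be cancelled by correcting the flip probabilities. However, the corrections are sums over connected clusters of sites and involve higher derivatives, which the oracle does not return. We estimate them with a sparse random set of *helper* sites. A helper sends a bit by having its coordinate moved in some queries and not in others, and other sites receive the bit through their own coordinates of the gradient. A bounded number of queries estimates the corrections for all sites at once.

We also prove a polynomial lower bound for every M-H sampler whose proposal is computed from discrete gradients. On a 3-spin glass, the scale $N^{2/3}$ of LBP is a barrier for this whole family.

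## 2 Background

**Gradient Oracles.** The target is $\pi(x)\propto e^{f(x)}$ on $\{0,1\}^N$. We treat two models together. In both, $f$ is defined on $I^N$ and a *query* at $z\in I^N$ returns $(\partial_if(z))_{i\le N}$.

- In the *flip model*, $I=\{0,1\}$ and $\partial_if=f|_{z_i=1}-f|_{z_i=0}$. A query gives the $N$ probability ratios used by Zanella (2020).
- In the *gradient model*, $I=[0,1]$, $f$ is $C^\infty$, and $\partial_i$ is the partial derivative. A query is one backpropagation, as in Grathwohl et al. (2021), at any point of the cube.

**Locally Balanced Proposal.** LBP weights a flip with probability ratio $t$ by $g(t)$, where $g(t)=tg(1/t)$. We write $G(u)=g(e^u)$, so that $G(u)=e^uG(-u)$. The efficiency of a kernel $K$ is measured by the expected jump distance $\rho=\sum_{x,y}\pi(x)K(x,y)d(x,y)$, where $d$ is the Hamming distance.

**Absence of a Phase Transition.** We say that $\pi$ satisfies *approximate tensorization* with constant $\kappa\ge1$ if
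$$\mathrm{Ent}_\pi(u)\le\kappa\sum_{i=1}^N\mathbb E_\pi\big[\mathrm{Ent}_{\pi(\cdot|x_{-i})}(u)\big]\qquad\text{for all }u\ge0. \tag{1}$$
This is the standard route to $O(N\log N)$ mixing of single-site Gibbs sampling.

**Notation.** For a finite set $S$, let $\mathcal F_S$ be the space of real functions on $I^S$, required to be $C^\infty$ in the gradient model. The norm $\|\cdot\|_{C^r}$ is the largest sup norm of a derivative of order at most $r$. For binary $x$, let $(x\oplus z)_i=|x_i-z_i|$ and $\phi_x(z)=\phi(x\oplus z)$, and let $x^i$ be $x$ with site $i$ flipped. The restriction $\phi|_T\in\mathcal F_T$ sets the variables outside $T$ to zero.

## 3 Main Result

### 3.1 Problem Statement

Fix a sequence $L=(L_0,L_1,\dots)$ of positive numbers, with no condition on its growth. Let $\mathcal S_L$ be the class of all $f$, in any dimension $N$, such that
$$\max_i\sum_{j_1,\dots,j_r}\|\partial_{j_1}\cdots\partial_{j_r}\partial_if\|_\infty\le L_r\qquad\text{for all }r\ge0. \tag{2}$$
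For $r=0$ this keeps the conditional probabilities away from $0$ and $1$. For $r=1$ it bounds the total influence on a site, which need not be small. The product targets of Sun, Dai and Schuurmans (2022) have linear $f$, and Section 6 gives other examples. The sampler knows $L$ and sees $f$ only through queries. Constants $c,C$ never depend on $N$ or on $f\in\mathcal S_L$.

### 3.2 Locally Balanced Protocols

A *functional* is a linear map $\ell:\mathcal F_S\to\mathbb R$ that is bounded by some $C^r$ norm. An *exponential polynomial* is a finite linear combination of maps $e^{\ell(\cdot)}$.

Fix a weight $G(u)=e^{u/2}P(\cosh(u/2))$, where $P$ is a polynomial and $0<G<1$ on $[-L_0,L_0]$. This weight is locally balanced, and a small constant $P$ gives $g(t)\propto\sqrt t$.

In one step, each site is either idle or takes one of finitely many *roles*. One role is *mover*, and the others are *helpers*. A non-idle site $i$ carries a *word* $\tau_i$, which lists its role and the signs it has drawn so far. Let $\mathcal W$ be the set of words possible at a given time. For $s\in I^{\mathcal W}$, let $s\circ\tau\in I^N$ equal $s_{\tau_j}$ at each non-idle site $j$ and $0$ elsewhere. At state $x$, the *view* of site $i$ is
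$$V_i(s)=(\partial_if_x)(s\circ\tau),\qquad V_i\in\mathcal F_{\mathcal W}.$$
Each word $a$ has a *rule* $q_a$, which is an exponential polynomial of the view.

> **Algorithm 1: one step from state $x$**
> 1. Independently, each site takes role $a$ with probability $\lambda_a$, and is otherwise idle.
> 2. Repeat for $t_*$ rounds: simultaneously and independently, each non-idle site $i$ appends a sign to its word, choosing $+$ with probability $q_{\tau_i}(V_i)$.
> 3. Flip the movers whose last sign is $+$.

One query evaluates all views at one value of $s$. Hence, in the flip model, the number of queries per step does not depend on $N$.

Let $\Delta(V)=V(0)$ in the flip model. In the gradient model, let $\Delta(V)=\int_0^1V(us^{\rm mov})\,du$, where $s^{\rm mov}$ is the indicator of the movers' words. In both cases $|\Delta(V_i)|\le L_0$, and $\Delta(V_i)=f(x^i)-f(x)$ when $i$ is the only mover.

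A *protocol* is a family of such steps, indexed by $h\in(0,h_0]$ and independent of $N$, with four properties.

- **(P1)** The roles, $t_*$, and all rules except the movers' last ones do not depend on $h$.
- **(P2)** $\lambda_{\rm mover}=h$, and $\theta:=\sum_a\lambda_a=O(h^\gamma)$ for some $\gamma>0$.
- **(P3)** The last rule of a mover is $G(\Delta(V))+\sum_l\epsilon_l(h)\mu_l(V)$. The sum is finite, $\epsilon_l(h)=O(h^{1/2})$, and the $\mu_l$ are exponential polynomials that may depend on the word but not on $h$.
- **(P4)** For $f\in\mathcal S_L$, all rules take values in $[c,1-c]$.

We write $K_h$ for the transition kernel, and decrease $h_0$ whenever needed.

### 3.3 Nearly Linear Scaling

**Theorem 3.1.** *In either model, for every $L$, $G$ and $\alpha>0$, there is a protocol such that for all $N$, $f\in\mathcal S_L$ and $h\le h_0$,*
$$\max_y\left|\log\frac{(\pi K_h)(y)}{\pi(y)}\right|\le CNh^\alpha. \tag{3}$$

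**Corollary 3.2.** *Fix $\varepsilon\in(0,1)$ and $b>0$. For large $N$, a step with $O(1)$ flip queries can flip $\Theta(N^{1-\varepsilon})$ sites in expectation from every state, while $|\log(\pi K/\pi)|\le N^{-b}$ everywhere, for all $f\in\mathcal S_L$.*

*Proof.* Take $h=N^{-\varepsilon}$ and $\alpha=(b+2)/\varepsilon$. By (P4), each site flips with probability between $ch$ and $h$. ∎

These statements need no mixing assumption. Under (1) they give our main complexity bound, which is proved in Section 4.

**Theorem 3.3.** *In either model, for every $L$ and $\varepsilon\in(0,1)$, there are a constant $C$ and an algorithm with the following property. Given $\kappa$, $\delta\in(0,\frac12)$, and query access to any $f\in\mathcal S_L$ satisfying (1), the algorithm makes at most*
$$C\kappa\,(N\kappa/\delta)^\varepsilon$$
*queries, and the law of its output is within $\delta$ of $\pi$ in total variation.*

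### 3.4 Proof of Theorem 3.1

We first make the protocol accurate on systems of fixed size, and then show that this implies (3) in every dimension.

Algorithm 1 can be run formally on any $\phi\in\mathcal F_S$. The rules may then leave $[0,1]$, so probabilities and expectations are understood as signed finite sums. The resulting matrix $K_h^\phi$ still has row sums one. Define
$$Z_h(\phi)=\sum_{x\in\{0,1\}^S}e^{\phi(x)-\phi(0)}K_h^\phi(x,0).$$
A step from $x$ uses only $f_x$, so $(\pi K_h)(y)/\pi(y)=Z_h(f_y)$. A protocol has *order* $\alpha$ if $Z_h(\phi)=1+O(h^\alpha)$ for every fixed $S$ and $\phi\in\mathcal F_S$. Here the constant may depend on $S$ and $\phi$.

We say that $\phi$ *splits* if $\phi(z)=\phi_1(z_A)+\phi_2(z_{S\setminus A})$ for some $\emptyset\ne A\subsetneq S$. Every $\phi$ is the sum of its *components*
$$\phi^e(z)=\sum_{T\subseteq e}(-1)^{|e\setminus T|}\phi(z_T,0),\qquad e\subseteq S.$$
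For a functional $\ell$ and a hypergraph $\mathcal H$ on $[n]$ with edges of size at least two, let
$$M_{\ell,\mathcal H}(\phi)=\prod_{a=1}^ne^{\ell(\phi^{\{a\}})}\prod_{e\in\mathcal H}\big(e^{\ell(\phi^e)}-1\big). \tag{4}$$
We call this a *connected monomial* if $\mathcal H$ connects all of $[n]$.

A family $U_h=\sum_\ell c_\ell(h)e^{\ell(\cdot)}$ on $\mathcal F_{[n]}$ is *regular* if the sum runs over a fixed finite set of functionals that vanish on constants. For each $n$, the family $Z_h$ is regular.

**Lemma 3.4.** *Let $U_h$ be regular, with $U_h(\phi)=O(h^\alpha)$ for each $\phi$. Then $U_h=\sum_Mc_M(h)M+E_h$, where $M$ runs over a fixed finite set of connected monomials and $c_M(h)=O(h^\alpha)$. For each $\phi$, the term $E_h(\phi)$ is a fixed linear combination of values of $U_h$ at fixed split functions.*

The key step is that helpers can estimate any connected monomial.

**Lemma 3.5.** *Let $M$ be a connected monomial on $[n]$. To any protocol one can add helper roles, and rounds before the last, preserving (P1)–(P4) and the kernel, so that the following holds. Each mover can compute a statistic $\widehat M=\sum_l\omega_l(h)\mu_l$, with $\mu_l$ as in (P3) and $\omega_l(h)=O(h^{-1/2})$, such that for every fixed $\phi\in\mathcal F_S$, state $x$ and site $i$,*
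$$\mathbb E\big[\widehat M\mid i\text{ is the only mover}\big]=\sum_{i_2,\dots,i_n}M\big(\phi_x|_{(i,i_2,\dots,i_n)}\big)+O(h).$$
*The sum is over ordered tuples of distinct sites other than $i$.*

Adding such statistics to the flip probability cancels the leading bias.

**Lemma 3.6.** *If there is a protocol of order $\alpha\ge2$, then there is one of order $\alpha+\frac12$.*

The last lemma removes the restriction to fixed dimension.

**Lemma 3.7.** *Every protocol of order $\alpha$ satisfies (3).*

Now start from the protocol with no helpers, one round, and rule $G(\Delta(V))$. On a fixed system, two or more movers occur with probability $O(h^2)$. With a single mover, local balance gives detailed balance. So this protocol has order $2$. Applying Lemma 3.6 repeatedly and then Lemma 3.7 proves Theorem 3.1. The lemmas are proved in Appendix A. ∎

### 3.5 A Barrier for Metropolis-Hastings

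An *informed M-H step* from $x$ makes at most $Q\ge1$ adaptive flip queries. From the answers and its own randomness, it computes a proposal $Y$ and a Hastings factor $H\ge0$. It then accepts with probability $1\wedge He^{f(Y)-f(x)}$. We assume only that
$$\sum_x\mathbb E_x\big[H\,1_{\{Y=y\}}\big]\le1\qquad\text{for all }f\text{ and }y. \tag{5}$$
This holds whenever $H$ is the ratio of the reverse to the forward proposal density, with or without auxiliary variables, since the reverse density has mass at most one. It covers LBP, discrete Langevin proposals and multi-step Hamiltonian-type proposals, when they use exact flip ratios.

Partition the sites into $m$ blocks of size at most $D$. With $\sigma_i=2x_i-1$ and $s>0$, let
$$f(x)=\sum_{\text{blocks }B}\Big(Ds\sum_{i\in B}J_i\sigma_i+s\sum_{i<j<k\text{ in }B}J_{ijk}\sigma_i\sigma_j\sigma_k\Big). \tag{6}$$
The *planted law* of $J$ is the standard Gaussian law reweighted by $\mathcal Z_f=\sum_xe^{f(x)}$.

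**Theorem 3.8.** *Under the planted law, every informed M-H step satisfies $\mathbb E\rho\le CQ\big(m+(m/s)^{2/3}\big)$, where $C$ is universal.*

**Corollary 3.9.** *Every informed M-H step satisfies the following.*

1. *On the planted 3-spin glass with a random field ($m=1$, $D=N$, $s=\beta/N$, any fixed $\beta>0$), we have $\mathbb E\rho=O(QN^{2/3})$.*
2. *For large $N$, there is $f\in\mathcal S_L$, with all $L_r=4$ and $\kappa=O(1)$, such that $\rho=O(QN^{4/5})$. On this target, one relaxation time takes $\Omega(N^{1/5}/Q)$ steps.*

Thus no informed M-H sampler attains the scaling of Corollary 3.2.

## 4 Sampling Algorithm

We run the protocol inside a proximal loop, which alternately adds and removes bit-flip noise.

Choose $\Lambda$ so large that the logistic function $1/(1+e^{-u})$ has three properties. It exceeds $\frac78$ on $\Lambda+[-L_0,L_0]$, it is below $\frac18$ on $-\Lambda+[-L_0,L_0]$, and its derivative is below $1/(4L_1)$ in absolute value on both intervals.

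The logistic function equals $e^{u/2}/(2\cosh(u/2))$. By polynomial approximation in $C^1$, there is a weight $G$ as in Section 3.2 with the same three properties and with $0<G<1$ on $[-L_0-\Lambda,L_0+\Lambda]$. We use the protocol of Theorem 3.1 for this weight and for $L'=(L_0+\Lambda,L_1,L_2,\dots)$.

> **Algorithm 2: sampling from $\pi$**
>
> Start from any $x$ and repeat $n_1$ times:
> 1. Obtain $y$ by flipping each site of $x$ independently with probability $p=1/(1+e^\Lambda)$.
> 2. Update $x$ by $n_2$ steps of Algorithm 1 for $f^{(y)}(z)=f(z)-\Lambda\sum_i(y\oplus z)_i$.

We have $f^{(y)}\in\mathcal S_{L'}$, and $\pi^{(y)}\propto e^{f^{(y)}}$ is the posterior of $x\sim\pi$ given $y$.

**Lemma 4.1.** *Assume (1). If step 2 is replaced by an exact draw from $\pi^{(y)}$, then each iteration multiplies the KL divergence to $\pi$ by at most $(1-2p)^{1/\kappa}$.*

**Lemma 4.2.** *For $h\le h_0$, the kernel in step 2 satisfies $\|K_h^n(x,\cdot)-K_h^n(x',\cdot)\|_{\rm TV}\le Ne^{-hn/2}$ for all $x,x',n$.*

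*Proof of Theorem 3.3.* Put $\bar N=N\kappa/\delta$. The initial KL divergence is at most $N(L_0+\log2)$. By Lemma 4.1 and Pinsker's inequality, the ideal loop is within $\delta/4$ of $\pi$ after $n_1=\lceil C\kappa\log\bar N\rceil$ iterations.

By (3), $\|\pi^{(y)}K_h^n-\pi^{(y)}\|_{\rm TV}\le CnNh^\alpha$. Together with Lemma 4.2, this shows that the inner loops add an error of at most
$$n_1\big(Ne^{-hn_2/2}+Cn_2Nh^\alpha\big).$$
Take $\alpha=1+6/\varepsilon$, $h=c\bar N^{-\varepsilon/3}$ and $n_2=\lceil Ch^{-1}\log\bar N\rceil$. For suitable constants this error is at most $\delta/2$. There are $O(\kappa\bar N^{\varepsilon/2})$ steps in all, which proves the theorem in the flip model.

In the gradient model, replace each view by its tensor Chebyshev interpolant of degree $D=\lceil C\bar N^{\varepsilon/(2|\mathcal W|)}\rceil$ in each variable, and clip the rules to $[0,1]$. One grid serves all sites, so a step costs $O(\bar N^{\varepsilon/2})$ queries. The views are bounded in every $C^k$ by Lemma A.1. Hence the interpolation error in any fixed $C^r$ is $O(D^{-k})$ for every $k$. Each rule is therefore evaluated to within $c\bar N^{-3}$. A union bound over sites, rounds and steps adds at most $\delta/4$ to the error. ∎

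## 5 Related Work

The closest work on scaling is Sun, Dai and Schuurmans (2022), which treats product targets. Parallel locally balanced updates appear as discrete Langevin samplers (Zhang et al., 2022) and as tau-leaping schemes for spin systems (McVinish and Hodgkinson, 2019). Gissler et al. (2026) view them as discretizations of Glauber dynamics and bound their contraction. Barboni et al. (2026) construct discrete Hamiltonian dynamics, whose exact simulation uses one query per jump. We know of no earlier $N^{o(1)}$ query bound for a class containing dense higher-order interactions.

Work on parallel sampling counts rounds and allows polynomially many evaluations in each. Liu and Yin (2022) obtain polylogarithmically many rounds under bounded influence, but each site evaluates its conditional law at a different configuration. Chromatic Gibbs sampling (Gonzalez et al., 2011) needs a graph with few colors, and the sampler of Chen et al. (2025) is specific to pairwise interactions. For $p$-spin glasses, Lee (2023) obtains $\tilde O(N^{1/2})$ rounds and Anari et al. (2026) obtain $\tilde O(N^{1/3})$. Spin glasses do not satisfy (2), and Theorem 3.3 does not apply to them.

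Our proof does not use the continuous result of OpenAI (2026), but it borrows several older ideas.

- Cancelling the bias of an invariant measure order by order follows Abdulle et al. (2014).
- Lemma 3.7 is a linked cluster theorem. It is similar in spirit to the Trotter error bounds of Childs and Su (2019), and uses the Georgii–Nguyen–Zessin identity (Nguyen and Zessin, 1979).
- The outer loop is the proximal sampler of Lee et al. (2021), with bit-flip noise as in Bach and Saremi (2025). Lemma 4.1 is a variant of a theorem of Lee (2023).
- Lemma 4.2 uses path coupling (Bubley and Dyer, 1997), and Theorem 3.8 uses planting (Achlioptas and Coja-Oghlan, 2008).

## 6 Examples

**Markov Random Fields.** Let $f=\sum_ec_e\prod_{i\in e}\sigma_i$. Then (2) holds if $\max_i\sum_{e\ni i}|c_e||e|^r$ is bounded for each $r$. This covers Ising models with bounded row sums on any graph, and their higher-order versions.

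**Restricted Boltzmann Machines and Deep Energy Based Models.** Consider a network of fixed depth and any width, whose activations have bounded derivatives of every positive order. Suppose its weight matrices have bounded absolute row and column sums. Let $f$ be a linear combination of its inputs and outputs with bounded coefficients. By the chain rule, $\|\partial_{j_1}\cdots\partial_{j_r}\partial_if\|_\infty$ is bounded by a sum of products of absolute weights over trees of bounded size with leaves $i,j_1,\dots,j_r$. Summing over all vertices except the leaf $i$ gives (2).

**The Mixing Condition.** Marton (2019) proved (1), with a dimension-free constant, when the conditional probabilities are bounded below and the Dobrushin matrix has spectral norm bounded away from one. That norm is at most $L_1/4$. So every $f\in\mathcal S_L$ with $L_1<4$ can be sampled with $N^{o(1)}$ queries, with no further assumption.

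## 7 Discussion

We have shown that, for smooth summable targets without a phase transition, the dimension exponent of gradient based sampling is zero. We have also shown that informed M-H samplers cannot attain it.

The constants in our construction grow extremely fast as $\varepsilon\to0$. The result concerns complexity, and we make no claim about practical speed. It remains open whether polylogarithmically many queries suffice. It is also open whether (2) can be replaced by a bound on the spectral norm of the discrete Hessian, which would cover spin glasses.

## A Complete Proof

### A.1 A bound on mixed differences

Fix $r$ large enough that the $C^r$ norm bounds the finitely many functionals in use. Define
$$\Gamma(j_1,\dots,j_n)=\sum_{u=0}^r\sum_{l_1,\dots,l_u}\|\partial_{l_1}\cdots\partial_{l_u}\partial_{j_1}\cdots\partial_{j_n}f\|_\infty.$$
This function is symmetric. By (2), its sum over all arguments but one is at most $C$.

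A *pattern* is a map $z:I^{\mathcal W}\to I^N$ in which each coordinate is $0$, $1$, $s_a$ or $1-s_a$ for some $a$.

**Lemma A.1.** *Let $z,z'$ be patterns and $l_1,\dots,l_n$ distinct sites. For $T\subseteq[n]$, let $z^T$ equal $z'$ at the sites $l_b$ with $b\in T$, and $z$ elsewhere. Then*
$$\Big\|\sum_{T\subseteq[n]}(-1)^{n-|T|}\partial_jf(z^T(\cdot))\Big\|_{C^r}\le C\,\Gamma(j,l_1,\dots,l_n).$$
*For $n\ge1$, the same holds with $f$ in place of $\partial_jf$ and $j$ omitted.*

*Proof.* In the flip model, the sum at each $s$ is zero or, up to sign, a value of $\partial_{l_1}\cdots\partial_{l_n}\partial_jf$. In the gradient model, put $\delta_b=z'_{l_b}-z_{l_b}$. The sum equals
$$\prod_b\delta_b\int_{[0,1]^n}\partial_{l_1}\cdots\partial_{l_n}\partial_jf\Big(z+\sum_bv_b\delta_b\mathbf e_{l_b}\Big)dv.$$
Every coordinate of the argument is affine in $s$ with bounded coefficients, so the chain rule gives the bound. ∎

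The case $n=0$ shows that views are bounded in every $C^r$. Hence each exponential polynomial is bounded and Lipschitz on views.

### A.2 Proof of Lemma 3.4

Exponentials of distinct functionals are linearly independent. So each $c_\ell(h)$ is a fixed linear combination of finitely many values of $U_h$, and $c_\ell(h)=O(h^\alpha)$.

Since $\ell$ vanishes on constants, $e^{\ell(\phi)}=\prod_{e\ne\emptyset}e^{\ell(\phi^e)}=\sum_{\mathcal H}M_{\ell,\mathcal H}(\phi)$. Thus $U_h=\sum_{\mathcal H}U_{\mathcal H}$, where $U_{\mathcal H}=\sum_\ell c_\ell(h)M_{\ell,\mathcal H}$.

Let $\phi^{\mathcal H}=\sum_a\phi^{\{a\}}+\sum_{e\in\mathcal H}\phi^e$. Its components are those displayed, so $U_h(\phi^{\mathcal H})=\sum_{\mathcal H'\subseteq\mathcal H}U_{\mathcal H'}(\phi)$. Möbius inversion gives
$$U_{\mathcal H}(\phi)=\sum_{\mathcal H'\subseteq\mathcal H}(-1)^{|\mathcal H\setminus\mathcal H'|}U_h(\phi^{\mathcal H'}).$$
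If $\mathcal H$ is disconnected, every $\phi^{\mathcal H'}$ here splits. Let $E_h$ be the sum of $U_{\mathcal H}$ over disconnected $\mathcal H$. ∎

### A.3 Proof of Lemma 3.5

Let $M=M_{\ell,\mathcal H}$. By connectedness, we can choose edges $e_1,\dots,e_m\in\mathcal H$ and a partition $C_0=\{1\},C_1,\dots,C_m$ of $[n]$ as follows. The set $C_t=e_t\setminus(C_0\cup\dots\cup C_{t-1})$ is nonempty, and $e_t$ contains a *parent* $a_t\in C_0\cup\dots\cup C_{t-1}$. We call this a *spanning sequence*.

Assign every factor of (4), except those of $e_1,\dots,e_m$, to one of its vertices. Call the mover role $1$, and introduce helper roles $2,\dots,n$.

**What a site can compute.** From its view, a site of role $a$ obtains the function $V\in\mathcal F_{[n]}$ in which $s_b$ moves all sites of role $b$, and all other sites stay fixed. Let $\mathcal I_aV$ be $s_aV$ in the flip model. In the gradient model, let it be the integral of $V$ in its $a$-th variable from $0$ to $s_a$. For $e\ni a$, define
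$$\ell_{a,e}(V)=\ell\big((\mathcal I_aV)^e\big).$$
This functional has two properties.

- If $V=\partial_a\psi$, then $\ell_{a,e}(V)=\ell(\psi^e)$.
- If $V$ does not depend on $s_b$ for some $b\in e\setminus\{a\}$, then $\ell_{a,e}(V)=0$.

Let $F_a$ be the product of the factors assigned to $a$, with $\ell(\phi^e)$ replaced by $\ell_{a,e}(V)$.

**Messages.** Add $m$ rounds, labelled $t=m,\dots,1$ in order of time. In round $t$, the roles in $C_t$ speak, and everyone else draws a fair sign. For $\sigma\in\{\pm1\}^{C_t}$, define $V^\sigma$ like $V$, except that for $b\in C_t$ the variable $s_b$ moves only the sites of role $b$ that spoke $\sigma_b$. A site of role $a$ computes
$$\mu_a=F_a\prod_{t:\,a_t=a}\nu_t,\qquad \nu_t=\sum_{\sigma\in\{\pm1\}^{C_t}}\Big(\prod_{b\in C_t}B_b\sigma_b\Big)\big(e^{\ell_{a,e_t}(V^\sigma)}-1\big).$$
When it speaks, it says $+$ with probability $\frac12(1+\mu_a/B_a)$.

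A role in $C_t$ is a parent only for indices larger than $t$. So $\mu_a$ is an exponential polynomial of the view available when $a$ speaks. Choose the constants $B_a>0$ in speaking order so that $|\mu_a|\le B_a/2$ on $\mathcal S_L$. This gives (P4).

**One site per role.** Suppose each role $a$ is held by exactly one site $i_a$, and put $\psi=\phi_x|_{(i_1,\dots,i_n)}$. Then site $i_a$ has $V=\partial_a\psi$. By the two properties, only the signs actually spoken contribute to $\nu_t$, so
$$\nu_t=E_t\prod_{b\in C_t}B_b\sigma_b,\qquad E_t=e^{\ell(\psi^{e_t})}-1.$$
Define
$$X_t=\prod_{u\le t}E_u\prod_{a\in C_0\cup\dots\cup C_t}\Big(F_a\prod_{u>t:\,a_u=a}\nu_u\Big).$$
Averaging $X_{t-1}$ over round $t$, given the past, replaces each $B_b\sigma_b$ with $b\in C_t$ by $\mu_b$. The result is $X_t$. Since $X_0=\mu_1$ and $X_m=M(\psi)$, we get $\mathbb E\mu_1=M(\psi)$.

Now suppose that some helper roles are absent and no role is held twice. Give the absent roles to dummy sites on which $\phi$ does not depend. This changes no other view and makes $M(\psi)=0$. Hence $\mathbb E\mu_1=0$.

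**Extrapolation.** Given that $i$ is the only mover, let each other site take role $b$ with probability $\eta_b$. Then $\mathbb E\mu_1$ is a polynomial in $(\eta_2,\dots,\eta_n)$. Assignments with a repeated role do not contribute to the coefficient of $\eta_2\cdots\eta_n$. So this coefficient is exactly the sum in the lemma.

Put $\eta=h^{1/(2n)}$ and $k=2n+1$. Choose $w_1,\dots,w_k$ with $\sum_jw_jj^u=1_{\{u=1\}}$ for $0\le u<k$. For each $\mathbf j\in[k]^{n-1}$, add a copy of the helper roles with $\eta_b=j_b\eta$. Their unconditional probabilities $(1-h)\eta_b$ are taken from the idle mass. Let $\mu_1^{\mathbf j}$ be the mover's statistic for that copy, and set
$$\widehat M=\eta^{-(n-1)}\sum_{\mathbf j}\Big(\prod_bw_{j_b}\Big)\mu_1^{\mathbf j}.$$
A monomial in the $\eta_b$ survives this combination only if each of its exponents is $1$ or at least $k$. Hence the error is $O(\eta^{k-1})=O(h)$. Also $\eta^{-(n-1)}\le h^{-1/2}$.

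The old rules ignore the new roles and signs, and the new roles draw fair signs in the old rounds. So the kernel is unchanged. ∎

### A.4 Proof of Lemma 3.6

For $\phi\in\mathcal F_S$, define $\zeta(\phi)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}Z_h(\phi|_T)$, with $Z_h=1$ on the empty system. Then
$$Z_h(\phi)=1+\sum_{T\ne\emptyset}\zeta(\phi|_T). \tag{7}$$
Forcing the sites outside $T$ to be idle changes $Z_h(\phi)$ into $Z_h(\phi|_T)$. For $S\ne\emptyset$ we have four facts.

(a) $\zeta(\phi)=O(h^\alpha)$, by the order assumption.

(b) If $\phi$ splits, then $\zeta(\phi)=O(h^{2\alpha})$. Indeed, the two parts evolve independently, so $Z_h$ and $\zeta$ factorize.

(c) $\zeta(\phi)=O(\theta^{|S|})$. To see this, let $\bar Z$ be $Z_h$ conditioned on no site being idle. Then $Z_h(\phi)=\sum_T\theta^{|T|}(1-\theta)^{|S\setminus T|}\bar Z(\phi|_T)$, and so
$$\zeta(\phi)=\theta^{|S|}\sum_T(-1)^{|S\setminus T|}\bar Z(\phi|_T). \tag{8}$$

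(d) $\sum_ye^{\phi(y)}\zeta(\phi_y)=0$. Indeed, kernels preserve total mass, so $\sum_ye^{\phi(y)}Z_h(\phi_y|_T)=\sum_ye^{\phi(y)}$ for each $T$.

**The ideal correction.** Let $\chi_n$ be a permutation invariant Green function of the $n$-cube, so that $\sum_i[\chi_n(y^i)-\chi_n(y)]=2^{-n}-1_{\{y=0\}}$. For $\psi\in\mathcal F_{[n]}$, set
$$U(\psi)=\sum_y\chi_n(y)e^{\psi(y)-\psi(0)}\zeta(\psi_y).$$
A change of variables and (d) give
$$\sum_{i=1}^n\big[e^{\psi(\mathbf e_i)-\psi(0)}U(\psi_{\mathbf e_i})-U(\psi)\big]=-\zeta(\psi). \tag{9}$$
The family $U$ is regular and symmetric in the sites. By (a), (b) and Lemma 3.4,
$$U(\psi)=\sum_Mc_{n,M}(h)M(\psi)+O(h^{2\alpha}),\qquad c_{n,M}(h)=O(h^\alpha).$$

**The new protocol.** Choose $k$ with $\gamma(k+1)\ge\alpha+1$, where $\gamma$ belongs to the old protocol. Apply Lemma 3.5 to each monomial above with $n\le k$. Add to the movers' last rule the term
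$$A=\frac1h\sum_{n=1}^k\frac1{(n-1)!}\sum_Mc_{n,M}(h)\widehat M.$$
Its coefficients are $O(h^{\alpha-3/2})=O(h^{1/2})$, so (P3) and (P4) hold for small $h$. Let $K'$ and $Z'$ refer to the new protocol.

Fix $\phi\in\mathcal F_S$, and put $u_i(x)=\sum_{T\ni i,\,|T|\le k}U(\phi_x|_T)$. Lemma 3.5 gives
$$h\,\mathbb E[A\mid i\text{ is the only mover}]=u_i(x)+O(h^{\alpha+1}).$$
The conditioning event has probability $h(1+O(h))$. Two or more movers occur with probability $O(h^2)$, and on that event the kernel changes by $O(h^{\alpha-3/2})$. Therefore
$$K'(x,y)-K_h^\phi(x,y)=\sum_iu_i(x)\big(1_{\{y=x^i\}}-1_{\{y=x\}}\big)+O(h^{\alpha+1/2}).$$
Applying (9) to each $\phi|_T$ gives
$$Z'(\phi)-Z_h(\phi)=-\sum_{1\le|T|\le k}\zeta(\phi|_T)+O(h^{\alpha+1/2}).$$
By (7) and (c), $Z'(\phi)=1+O(h^{\alpha+1/2})$. ∎

### A.5 Proof of Lemma 3.7

Multiply all role probabilities by $t\in[0,1]$, keeping the rules fixed. By (7) and (8), $Z_h$ becomes $Z(t;\phi)=1+\sum_{T\ne\emptyset}t^{|T|}\zeta(\phi|_T)$. Let $b_l(\phi)$ be the coefficient of $t^l$ in $\log Z(t;\phi)$. Assume $\theta\le\frac12$. We prove, for every fixed $l$ and $k$, that
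$$|b_l(f_y)|\le CNh^\alpha,\qquad\Big|\log Z_h(f_y)-\sum_{l=1}^kb_l(f_y)\Big|\le CN\theta^{k+1}. \tag{10}$$
Taking $\gamma(k+1)\ge\alpha$ then gives (3).

**Step 1: the coefficients.** The coefficient $b_l(\phi)$ is a polynomial in the $\zeta(\phi|_T)$, and the sets in each term have total size $l$. Grouping the terms by the union of their sets gives
$$b_l(\phi)=\sum_{1\le|T|\le l}\tilde b_l(\phi|_T).$$
Each $\tilde b_l$ is regular, and is $O(h^\alpha)$ pointwise by (a). It is the Möbius transform of $b_l$. Since $b_l$ is additive over the two parts of a split function, $\tilde b_l$ vanishes on split functions. By Lemma 3.4, it is a combination of connected monomials with coefficients $O(h^\alpha)$.

Let $M$ be one of these monomials, with a spanning sequence $e_1,\dots,e_m$. Lemma A.1 bounds each component of a restriction of $f_y$, so
$$\big|M(f_y|_{(i_1,\dots,i_n)})\big|\le C\prod_{u=1}^m\Gamma\big((i_b)_{b\in e_u}\big).$$
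Sum over the indices in $C_m$, then over those in $C_{m-1}$, and so on. Each sum costs a constant, because the parent index is fixed. The last sum, over $i_1$, costs $N$. This proves the first bound in (10).

**Step 2: a partition function.** A *particle* $p=(i,a)$ is a site together with a complete word. A *configuration* $\tau$ is a set of particles on distinct sites. Let $x(\tau)$ indicate the sites whose words cause a flip. A step with history $\tau$ ends at $y$ exactly when it starts at $y\oplus x(\tau)$.

For that step, let $\Phi_j(\tau)$ be the sum of the log conditional probabilities of the signs of site $j$, with $\Phi_j=0$ if $j$ is idle. Put
$$\Phi(\tau)=f_y(x(\tau))-f_y(0)+\sum_j\Phi_j(\tau),\qquad W(\tau)=e^{\Phi(\tau)}\prod_{p\in\tau}\frac{\lambda_p}{\theta},$$
where $\lambda_p$ is the probability of the role of $p$. With $\xi=t\theta/(1-t\theta)$,
$$Z(t;f_y)=(1+\xi)^{-N}\,\Xi(\xi),\qquad\Xi(\xi)=\sum_\tau\xi^{|\tau|}W(\tau). \tag{11}$$

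For a configuration $P$ on sites vacant in $\tau$, define
$$D_Pu(\tau)=\sum_{P'\subseteq P}(-1)^{|P\setminus P'|}u(\tau\cup P').$$
Let $|u|_{m,\tau}=\sum_{|P|\le m}|D_Pu(\tau)|$, including $P=\emptyset$, and let $\|u\|_m=\max_\tau|u|_{m,\tau}$. Both are submultiplicative, because $D_P(uv)=\sum_{P'\cup P''=P}D_{P'}u\,D_{P''}v$. We extend $D_pu$ to all configurations by first deleting any particle at the site of $p$.

Let $w_p(\tau)=W(\tau\cup p)/W(\tau)$ if the site of $p$ is vacant, and $w_p(\tau)=0$ otherwise.

**Step 3: $\|w_p\|_m\le C$ for every $m$.** We have $w_p=1_{\{\text{vacant}\}}(\lambda_p/\theta)e^{D_p\Phi}$. The indicator has bounded norm, and $\|e^u\|_m\le e^{\|u\|_m}$. So it suffices to show that
$$\sum_{P\ni p,\ |P|\le m+1}|D_P\Phi(\tau)|\le C. \tag{12}$$
For the term $f_y(x(\tau))$, this follows from Lemma A.1.

For $\Phi_j$, let $v_j(\tau)$ be the vector with two kinds of entries:

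- the indicators $1_{\{(j,a)\in\tau\}}$;
- for each round, the values of the functionals in its rules on $s\mapsto\partial_jf(y\oplus x(\tau)\oplus(s\circ\tau))$, with words truncated to that round.

The latter function is the view of $j$, up to a sign determined by $y_j$ and the word of $j$. The vector $v_j$ is bounded and has bounded dimension. By (P4) and a smooth cutoff, $\Phi_j=\varphi_j(v_j)$, where each derivative of $\varphi_j$ is bounded uniformly in $j$, $h$ and $N$.

For nonempty $P$, Lemma A.1 gives
$$|D_Pv_j|\le C\,\Gamma(j,\text{sites of }P)+C\,1_{\{P\text{ is one particle at }j\}}.$$
Hence, with all sums restricted to $1\le|P|\le m+1$,
$$\sum_P|D_Pv_j|\le C,\qquad\sum_j\sum_{P\ni p}|D_Pv_j|\le C. \tag{13}$$

Now $v_j(\tau\cup P)=v_j(\tau)+\sum_{\emptyset\ne P'\subseteq P}D_{P'}v_j(\tau)$. Expand $\varphi_j$ in mixed differences with these increments. This expresses $D_P\Phi_j$ as a sum over families $\mathcal P$ of nonempty sets with union $P$. The term for $\mathcal P$ is at most $C\prod_{P'\in\mathcal P}|D_{P'}v_j|$ in absolute value. If $p\in P$, then some member of $\mathcal P$ contains $p$. Therefore
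$$\sum_{P\ni p}|D_P\Phi_j|\le C\Big(\sum_{P\ni p}|D_Pv_j|\Big)\Big(1+\sum_P|D_Pv_j|\Big)^{2^{m+1}}.$$
Summing over $j$ and using (13) proves (12).

**Step 4: the remainder.** Let $\mathbb E_\xi$ denote expectation under the weights $\xi^{|\tau|}W(\tau)/\Xi(\xi)$. Reindexing the sum shows that, for any $F$,
$$\mathbb E_\xi\sum_{p\in\tau}F(p,\tau\setminus p)=\xi\,\mathbb E_\xi\sum_pw_p(\tau)F(p,\tau). \tag{14}$$
Let $T_su(\tau)$ be the mean of $u$ when each particle of $\tau$ is kept independently with probability $s$. Differentiating in $s$ gives
$$u(\tau)-u(\emptyset)=\int_0^1\sum_{p\in\tau}(T_sD_pu)(\tau\setminus p)\,ds.$$
Combining this with (14),
$$\mathbb E_\xi u=u(\emptyset)+\xi\,\mathbb E_\xi[\mathcal Au],\qquad\mathcal Au=\sum_pw_p\int_0^1T_sD_pu\,ds. \tag{15}$$
The operator $\mathcal A$ does not depend on $\xi$.

We next bound $|\mathcal Au|_{m,\tau}$. If the site of $p$ is occupied in $\tau$, then $|w_p|_{m,\tau}=0$. For the other particles, the identity $D_PT_s=s^{|P|}T_sD_P$ gives $\sum_p|T_sD_pu|_{m,\tau}\le(m+1)\|u\|_{m+1}$. By Step 3, it follows that $\|\mathcal Au\|_m\le C\|u\|_{m+1}$.

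Iterating (15) $k$ times yields
$$\mathbb E_\xi w_p=\sum_{l<k}\xi^l(\mathcal A^lw_p)(\emptyset)+O(\xi^k),$$
where the coefficients and the error constant are bounded uniformly. By (14), $(\log\Xi)'=\sum_p\mathbb E_\xi w_p$. There are $O(N)$ particles, and $\Xi(0)=1$.

Integrate and use (11). This shows that $\log Z(t;f_y)$ is a polynomial of degree $k$ in $t$, plus an error of at most $CN(t\theta)^{k+1}$, for all $t\in[0,1]$. That polynomial must be the Taylor polynomial. Setting $t=1$ completes (10). ∎

### A.6 Proof of Theorem 3.8 and Corollary 3.9

We work under the standard Gaussian law of $J$. Fix $x$ and the sampler's randomness, and condition on the answers to the queries. Then $Y$ and $H$ are fixed. Also $J$ is Gaussian, and its covariance is the projection onto the orthogonal complement of the queried linear functionals. Let $V$ be the conditional variance of $f(Y)-f(x)$.

**Directions that the queries miss.** Put $Q'=Q+2$. Let $z_j\in\{\pm1\}^{Q'}$ list the spin of site $j$ at the query points, at $x$ and at $Y$. Consider a block $B$ in which $x$ and $Y$ differ at $d_B\ge18Q'$ sites. Among these sites, choose at random a site $i$ and three disjoint sets $B_1,B_2,B_3$ of size $\lfloor(d_B-1)/3\rfloor$ that avoid $i$.

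Let $\Pi^a$ be the projection onto the column space of the matrix with rows $z_j$, $j\in B_a\cup\{i\}$. Its trace is at most $Q'$, so exchangeability gives $\mathbb E\,\Pi^a_{ii}\le3Q'/d_B$. Fix a choice with $\sum_a\Pi^a_{ii}\le9Q'/d_B\le\frac12$. For $j\in B_a$, set $v_j=\Pi^a_{ij}/(1-\Pi^a_{ii})$. Then
$$\sum_{j\in B_a}v_jz_j=z_i,\qquad\sum_{j\in B_a}v_j^2=\frac{\Pi^a_{ii}}{1-\Pi^a_{ii}}\le2\Pi^a_{ii}.$$

Let $u_a=\sum_{j\in B_a}v_j\sigma_j$, and define the multilinear cubic
$$\psi_B=u_1+u_2+u_3-u_1u_2u_3.$$
At each listed point, $u_1=u_2=u_3=\sigma_i$. Hence all $\partial_j\psi_B$ vanish there, while $|\psi_B(Y)-\psi_B(x)|=4$. In the coordinates $J$ of (6), since $d_B\le D$,
$$\|\psi_B\|^2\le\frac{18Q'}{d_BD^2s^2}+\frac{(6Q'/d_B)^3}{s^2}\le\frac{234}{s^2}\Big(\frac{Q'}{d_B}\Big)^3.$$

The $\psi_B$ are orthogonal to one another and to the queried functionals. So $V\ge\sum_B16/\|\psi_B\|^2$. If $d=d(x,Y)\ge36Q'm$, the blocks considered contain at least $d/2$ of the differing sites. Convexity then gives $V\ge cs^2d^3/(Q^3m^2)$. In all cases,
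$$d\,e^{-V/8}\le\bar d:=CQ\big(m+(m/s)^{2/3}\big).$$

**The acceptance probability.** For jointly Gaussian $X,X'$,
$$\mathbb Ee^{(X+X')/2}=e^{-\mathrm{Var}(X-X')/8}\big(\mathbb Ee^X\,\mathbb Ee^{X'}\big)^{1/2}.$$
Using $a\wedge b\le\sqrt{ab}\le(a+b)/2$, we obtain, conditionally on the answers,
$$d\,\mathbb E\big[e^{f(x)}\wedge He^{f(Y)}\big]\le\frac{\bar d}2\,\mathbb E\big[e^{f(x)}+He^{f(Y)}\big].$$
Remove the conditioning and sum over $x$. The left side becomes $\mathbb E[\mathcal Z_f\,\rho]$. By (5), the right side is at most $\bar d\,\mathbb E\mathcal Z_f$. This proves the theorem and part 1 of the corollary.

**Part 2.** Take $D=\lceil N^{1/5}\rceil$, $m=\lceil N/D\rceil$ and $s=1/(100D^2)$. Then $\bar d=O(QN^{4/5})$. The planted law is a mixture of standard Gaussian laws in which each $J_i$ is shifted by $\pm Ds$ and each $J_{ijk}$ by $\pm s$. So, with probability $1-O(Ne^{-cD^2})$, every site $i$ satisfies
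$$Ds|J_i|\le1,\qquad s\sum_{j<k}|J_{ijk}|\le\tfrac1{100}.$$
On this event, (2) holds with $L_r=4$, and the Dobrushin matrix has norm at most $\frac1{50}$. Hence $\kappa=O(1)$ by Marton's theorem. By Markov's inequality, some such $f$ has $\rho\le2\bar d$.

Finally, the functions $x_1,\dots,x_N$ have total variance at least $cN$ and total Dirichlet form $\rho/2$. So the relaxation time is at least $cN/\rho$. ∎

### A.7 Proof of Lemma 4.1

Let $\mu$ be the current law. For $S\subseteq[N]$, put $u_S=\mu_S/\pi_S$ and $D_S=\mathrm{Ent}_\pi(u_S)$, where $\mu_S,\pi_S$ are the marginals. Apply (1) to $u_S$. Sites outside $S$ contribute zero. By Jensen's inequality, a site $i\in S$ contributes
$$D_S-\mathrm{Ent}_\pi\big(\mathbb E_\pi[u_S|x_{-i}]\big)\le D_S-D_{S\setminus i}.$$

Let $S$ contain each site independently with probability $t$, and put $D(t)=\mathbb ED_S$. Then
$$tD'(t)=\mathbb E\sum_{i\in S}(D_S-D_{S\setminus i})\ge D(t)/\kappa.$$
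Hence $D(t)\le t^{1/\kappa}D(1)$. The noise in step 1 is obtained by keeping $x_S$ with $t=1-2p$ and drawing the other sites uniformly. The exact posterior draw maps the noised target back to $\pi$. The data processing inequality finishes the proof. ∎

### A.8 Proof of Lemma 4.2

Let $x,x'$ differ only at site $j$. Use the same roles in both copies, and couple each sign optimally in all rounds but the last. Let $\mathcal D$ consist of $j$ and the sites whose words currently differ. By Lemma A.1, the rule of a site $i\notin\mathcal D$ differs between the copies by at most $C\sum_{l\in\mathcal D}\Gamma(i,l)$.

Regard $\Gamma(i,l)$ as a matrix, and put $v=(\mathrm{Id}+C\Gamma)^{t_*}\mathbf e_j$ with $C\ge1$. This vector does not depend on the roles, and $\sum_iv_i=O(1)$. Induction on the rounds shows that, just before the last round,
$$\mathbb E\Big[1_{\{i\in\mathcal D\}}+\sum_{l\in\mathcal D}\Gamma(i,l)\ \Big|\ \text{roles}\Big]\le v_i.$$

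In the last round, couple each output bit optimally. For a mover $i$, the value $\Delta(V_i)$ lies in $\Lambda+[-L_0,L_0]$ if its bit differs from $y_i$, and in $-\Lambda+[-L_0,L_0]$ otherwise.

If $j$ is a mover, each copy outputs $y_j$ with probability at least $\frac78-Ch^{1/2}$. So the copies agree at $j$ with at least this probability.

If $i\ne j$ is a mover, its two values of $\Delta$ lie in the same interval and differ by at most $\|\partial_i\partial_jf\|_\infty$. By (P3) and the choice of $G$, the copies disagree at $i$ with probability at most
$$\frac{\|\partial_i\partial_jf\|_\infty}{4L_1}+Ch^{1/2}v_i.$$

Each site is a mover with probability $h$. For small $h$, the expected Hamming distance after one step is therefore at most
$$1-h\big(\tfrac78-\tfrac14-Ch^{1/2}\big)\le1-\tfrac h2.$$
Path coupling gives the claim. ∎
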